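# The Mixing Time of Low-Precision Stochastic Gradient Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

On a strongly log-concave target, low-precision Stochastic Gradient Langevin Dynamics (SGLD) is known to reach a neighborhood of the target quickly. We ask whether it also forgets its starting point quickly, as full-precision Langevin dynamics does. It need not. In high dimension, a strongly convex energy with condition number close to one can share its values and gradients with a deep double well at every representable weight vector. For quantization gap $\Delta$, dimension $d$ and small stepsize $\alpha$, we prove that the worst-case mixing time with full-precision gradient accumulators is $\alpha^{-1}\exp(\tilde\Theta(\Delta^4d))$, up to a factor $\log d$. Without a Lipschitz Hessian the exponent is $\Theta(\Delta^2d)$. The lower bounds extend to low-precision accumulators, including variance-corrected ones. We also prove that every algorithm needs exponentially many queries to sample the posterior restricted to representable weights, even when the posterior itself is exponentially close to a standard Gaussian.

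## 1 Introduction

Zhang, Wilson and De Sa (2022) introduced versions of SGLD that evaluate gradients only at weights on a fixed-point grid. For strongly log-concave targets, they bounded the 2-Wasserstein error by a geometrically decaying term plus a floor set by the quantization gap and the stepsize.

Such a bound does not describe the chain once it is below the floor. In particular, it does not say that runs from different initializations ever have the same distribution. This matters for Bayesian model averaging, which averages over one long run and treats the result as independent of the initialization. In full precision, convexity guarantees fast forgetting. Since stochastic rounding is unbiased, one might expect the guarantee to survive. We therefore ask: *does a log-concave posterior still behave like a log-concave one when it is seen only on the grid?*

We show that the answer depends on a single quantity. It is $\Delta^4d$ under the assumptions of Zhang et al., and $\Delta^2d$ if their assumption on the Hessian is dropped. Our contributions are the following.

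- We construct strongly convex energies that agree to first order, on the entire grid, with a prescribed nonconvex landscape (Theorem 1).
- We determine the worst-case mixing exponent of SGLD with full-precision accumulators, up to logarithmic factors (Theorems 2 and 3). Polynomial mixing sets in at about $\frac14\log_2d$ fractional bits. At any fixed precision, mixing can take time exponential in $d$.
- We show that low-precision accumulators and variance correction have the same lower bound (Theorem 4).
- We prove an exponential query lower bound for every algorithm that samples the posterior over representable weights. Without the Hessian assumption, we give a matching algorithm (Theorem 5).

All proofs are in the appendices.

## 2 Related Work

The closest work is Zhang et al. (2022) and its extension by Wang et al. (2024) to Hamiltonian dynamics and non-log-concave targets. Duffield et al. (2025) and Mensch et al. (2026) bound the weak and mean squared errors of lattice-valued discretizations. These results compare a quantized chain with a target or a diffusion. We know of no earlier bound, in either direction, on the dimension dependence of the chain's own mixing time. Li et al. (2017) showed that SGD with stochastic rounding mixes slowly as its stepsize vanishes. Our slowdown is a different effect: it comes from the dimension and remains after time is rescaled by the stepsize.

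In full precision, Altschuler and Talwar (2023) determined the mixing time of the Langevin algorithm to its own stationary law. For well-conditioned targets it is $1/\alpha$ up to logarithms. Such targets can be sampled to high accuracy with polynomially many queries (Dwivedi et al., 2019).

Eldan and Shamir (2020) note that every function on the hypercube has a convex extension, which motivates notions of discrete log-concavity based on the multilinear extension. Our extensions must hold on an infinite grid, with two-sided Hessian bounds and a bounded third derivative. Dimension-free extension theorems for Lipschitz gradients (Wells, 1973; Le Gruyer, 2009) suggested that this might be possible, but they do not control third derivatives.

Our upper bound uses three existing tools: Lindeberg's replacement argument, coupling by change of measure (Arnaudon et al., 2006; Altschuler and Chewi, 2023), and the proof of Harris' theorem by Hairer and Mattingly (2011). Hiding a well is a standard route to query lower bounds for nonconvex energies (e.g. Ma et al., 2019). Here the well is hidden inside a convex one.

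## 3 Preliminaries

### 3.1 Targets

Fix $0<m<1<M$ and $\Psi\in(0,\infty]$. Any pair $m<M$ takes this form after a change of units. Let $\mathcal U$ be the class of $C^2$ energies on $\mathbb R^d$ with

$$mI\preceq\nabla^2U\preceq MI,\qquad \|\nabla^2U(x)-\nabla^2U(y)\|_{\rm op}\le\Psi|x-y|.$$

The case $\Psi<\infty$ is the setting of Zhang et al. The target is $\pi\propto e^{-U}$, and $\theta^*$ is its mode. Stochastic gradients $\nabla\tilde U$ are drawn afresh at each step, are unbiased, and satisfy $\mathbf E|\nabla\tilde U-\nabla U|^2\le\sigma^2$. Unless stated otherwise, positive constants $c,C,C_0,\dots$ depend only on $m,M,\Psi$.

### 3.2 Low-Precision Samplers

Stochastic rounding sends each coordinate independently to one of its two neighboring grid values, preserving its mean. Let $Q_W$ and $Q_G$ be stochastic rounding with gaps $\Delta\in(0,1]$ and $\Delta_G\in[0,1]$. As in earlier analyses, we ignore clipping. The samplers of Zhang et al. are

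$$\begin{aligned}
\text{SGLDLP-F:}\quad&\theta_{k+1}=\theta_k-\alpha Q_G\big(\nabla\tilde U(Q_W(\theta_k))\big)+\sqrt{2\alpha}\,\xi_{k+1},\\
\text{SGLDLP-L:}\quad&\theta_{k+1}=Q_W\big(\theta_k-\alpha Q_G(\nabla\tilde U(\theta_k))+\sqrt{2\alpha}\,\xi_{k+1}\big),\\
\text{VC SGLDLP-L:}\quad&\theta_{k+1}=Q^{vc}\big(\theta_k-\alpha Q_G(\nabla\tilde U(\theta_k)),\,2\alpha,\,\Delta\big),
\end{aligned}$$

where the $\xi_k$ are independent standard Gaussians. The last two chains live on the grid $\Delta\mathbb Z^d$.

The variance-corrected quantizer $Q^{vc}$ acts independently on each coordinate.

- If $2\alpha>\Delta^2/4$, it adds Gaussian noise of variance $2\alpha-\Delta^2/4$. It then moves to one of the three nearest grid values, with a centered error of variance $\Delta^2/4$.
- Otherwise it rounds stochastically, which creates some variance $v_s$. If $v_s<2\alpha$, it then adds a symmetric $\{0,\pm\Delta\}$-valued variable of variance $2\alpha-v_s$.

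### 3.3 Mixing Time

For a chain with kernel $P$, let $t_{\rm mix}$ be the least $k$ such that

$$\mathrm{TV}\big(P^k(x,\cdot),P^k(y,\cdot)\big)\le\tfrac12\quad\text{for all states }x,y\text{ within distance }\sqrt d\text{ of }\theta^*.$$

The radius $\sqrt d$ is the scale of a typical sample. The definition compares the chain only with itself, so it does not penalize bias. Throughout, we write

$$H=\begin{cases}\Delta^4d,&\Psi<\infty,\\ \Delta^2d,&\Psi=\infty.\end{cases}$$

## 4 Mixing of Low-Precision SGLD

We first show what a convex energy can look like on the grid. We then treat the two kinds of accumulators, and finally arbitrary algorithms.

### 4.1 Convex Energies on the Grid

**Theorem 1.** *Let $W:\mathbb R^p\to\mathbb R$ be smooth and compactly supported. There are $c_0,\ell_0>0$, depending only on $m,M,\Psi,W$, with the following property. Let $B$ be a $p\times d$ matrix with entries in $[-d^{-1/2},d^{-1/2}]$, let $\ell_0\le\ell\le c_0\sqrt H$, and put*

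$$U^\flat(x)=\tfrac12|x|^2+\ell^2W(Bx/\ell).$$

*Then there is $U\in\mathcal U$ with $U=U^\flat$ and $\nabla U=\nabla U^\flat$ at every point of $\Delta\mathbb Z^d$. Moreover, $\mathrm{TV}(\pi,\mathcal N(0,I))\le e^{-d/16}$.*

No convexity or smallness is required of $W$. Thus $U^\flat$ can have any fixed number of wells, separated by barriers of order $H$, while $M/m$ is arbitrarily close to one. An algorithm that evaluates energies and gradients only at representable weights cannot distinguish $U$ from $U^\flat$.

### 4.2 Full-Precision Gradient Accumulators

**Theorem 2.** *If $H\ge C$, there is $U\in\mathcal U$ with $\mathrm{TV}(\pi,\mathcal N(0,I))\le e^{-d/16}$ on which SGLDLP-F with full-batch gradients satisfies*

$$t_{\rm mix}\ge\alpha^{-1}e^{cH}\qquad\text{for every }\alpha\in(0,1]\text{ and }\Delta_G\in[0,1].$$

Neither a smaller stepsize nor more accurate gradients removes this slowdown. The theorem is consistent with the floor of order $\min(\Psi\Delta^2d,M\Delta\sqrt d)$ in Theorem 1 of Zhang et al. The two wells are only $O(\sqrt H)$ apart, so both fit beneath that floor.

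The next result shows that no target is substantially worse.

**Theorem 3.** *Let $U\in\mathcal U$ and $\alpha\le c/(d+\sigma^2)^2$. Then SGLDLP-F satisfies*

$$t_{\rm mix}\le\frac{C\log(2d)}{\alpha}\cdot\begin{cases}\exp\big(C\Delta^4d\,\log^2(e/\Delta)\big),&\Psi<\infty,\\ \exp\big(C\Delta^2d\big),&\Psi=\infty.\end{cases}$$

With $F$ fractional bits, $\Delta=2^{-F}$. Theorems 2 and 3 then place the transition from superpolynomial to polynomial worst-case $\alpha\,t_{\rm mix}$ at

$$F=\tfrac14\log_2d\pm O(\log\log d)\quad(\Psi<\infty),\qquad F=\tfrac12\log_2d\pm O(\log\log d)\quad(\Psi=\infty).$$

Treating rounding as a bounded gradient error gives only the exponent $\Delta^2d$. To obtain $\Delta^4d$, we use the fact that the Langevin noise randomizes the position within a grid cell in time about $\Delta^2$. After this averaging, the mean rounded gradient is strongly monotone up to an error of about $\Delta^2\sqrt d$.

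### 4.3 Low-Precision Gradient Accumulators

**Theorem 4.** *On the same energy and with full-batch gradients, the bound of Theorem 2 holds for VC SGLDLP-L with any $\alpha\in(0,1]$, and for SGLDLP-L with any $\alpha\in[\Delta^2/8,1]$.*

Variance correction repairs the noise in the update, but the wells are in the drift. The stepsizes excluded for SGLDLP-L are those at which rounding can inject more variance than the Langevin step itself.

### 4.4 The Posterior over Representable Weights

One might try to avoid these problems by sampling exactly from

$$\pi_\Delta(z)\propto e^{-U(z)},\qquad z\in\Delta\mathbb Z^d.$$

This is the posterior when the prior is restricted to representable weights. It is also what a Metropolis correction of a grid-valued chain would target.

We allow an algorithm to know $\theta^*$ and to query $U$ and all its existing derivatives at any point of $\mathbb R^d$. Let $T^*$ be the least query budget with which some randomized algorithm samples within total variation $1/4$ of $\pi_\Delta$ for every $U\in\mathcal U$.

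**Theorem 5.** *If $H\ge C$, then $T^*\ge e^{cH}$. For all $\Delta\le1$ and $d$, we have $T^*\le Cd^Ce^{C\Delta^2d}$.*

Restricting a nearly Gaussian posterior to a grid can therefore turn an easy sampling problem into an exponentially hard one. For $\Psi=\infty$ the two exponents match.

## 5 Conclusion

Rounding to a fixed grid does not preserve the algorithmic benefits of log-concavity in high dimension. It can create barriers of order $\Delta^4d$, or $\Delta^2d$ without a Lipschitz Hessian. For SGLD with full-precision accumulators, these orders are sharp up to logarithmic factors.

These are worst-case results. The hard energies are adapted to the grid, and we make no claim that they arise in trained networks. We have not proved mixing upper bounds for low-precision accumulators. For $\Psi<\infty$, the query exponent of $\pi_\Delta$ remains between $\Delta^4d$ and $\Delta^2d$.

## Appendix A. Proof of Theorem 1

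Here $C$ depends only on $W$. Define, and apply coordinatewise,

$$\omega(t)=\frac{\Delta}{2\pi}\sin\frac{2\pi t}{\Delta},\qquad S(t)=t-\omega(t),\qquad q(t)=S'(t)=1-\cos\frac{2\pi t}{\Delta}.$$

The staircase $S$ fixes each grid point and has zero slope there. Composing with $S$ therefore preserves grid values while suppressing curvature near the grid. We cut the perturbation off away from the grid, and add a second term to restore the gradients.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. For a constant $J\ge2$ chosen below, set

$$Y_1=\frac{BS(x)}{\ell},\qquad Y_2=\frac{B\omega(x)}{J\ell},\qquad Y_3=\frac{J^2}{d}\sum_iq(x_i),$$

$$\Phi(y)=\chi(|y_2|^2+y_3)\big[W(y_1)+J\langle\nabla W(y_1),y_2\rangle\big].$$

Let $f=\ell^2\,\Phi\circ Y$ and $U=\frac12|x|^2+f$.

**Agreement on the grid.** At a grid point $z$ we have $Y=(Bz/\ell,0,0)$ and $DY=(0,B/(J\ell),0)$. Hence $f(z)=\ell^2W(Bz/\ell)$ and $\nabla f(z)=\ell B^\top\nabla W(Bz/\ell)$, as required.

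**Derivative bounds.** Put $\varepsilon=\ell/(\Delta\sqrt d)\le c_0$, and require $c_0\le J^{-2}$. On $\{y_3\ge0\}$, the function $\Phi$ and its first three derivatives are bounded by $CJ$. They vanish for $y_3>1$, so we may assume $\sum_iq(x_i)\le d/J^2$.

The columns of $B$ have norm at most $\sqrt{p/d}$. Also $q^2\le2q$ and $(q')^2\le8\pi^2q/\Delta^2$. Bounding operator norms by Frobenius norms gives

$$\|DY_1\|+\|DY_2\|\le\frac C{J\ell},\qquad \|DY_3\|\le\frac{CJ}{\Delta\sqrt d}=\frac{CJ\varepsilon}{\ell}\le\frac C{J\ell}.\tag{1}$$

For a map $\sum_ig_i(x_i)$ and $j\ge2$, the $j$-th derivative has operator norm at most $\max_i|g_i^{(j)}|$. So for $j=2,3$,

$$\|D^jY\|\le C\Big(\frac{\Delta^{1-j}}{\ell\sqrt d}+\frac{J^2\Delta^{-j}}{d}\Big)\le\frac{C\varepsilon\Delta^{2-j}}{\ell^2}.\tag{2}$$

The chain rule now yields

$$\|D^2f\|\le CJ\ell^2\Big(\frac1{J^2\ell^2}+\frac\varepsilon{\ell^2}\Big)\le\frac CJ,$$

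$$\|D^3f\|\le CJ\ell^2\Big(\frac1{J^3\ell^3}+\frac{\varepsilon}{J\ell^3}+\frac{\varepsilon}{\Delta\ell^2}\Big)\le\frac C\ell+\frac{CJ\ell}{\Delta^2\sqrt d}.$$

Choose $J$ so that $C/J\le\min(1-m,M-1)$. If $\Psi<\infty$, the second bound is at most $C/\ell_0+CJc_0$. This is at most $\Psi$ for large $\ell_0$ and small $c_0$. Thus $U\in\mathcal U$.

**Distance to the Gaussian.** For small $c_0$ we have $|f|\le CJ\ell^2\le d/16$. Moreover, $f(x)\ne0$ forces $d^{-1}\sum_i\cos(2\pi x_i/\Delta)\ge3/4$. Under $\mathcal N(0,I)$ these cosines are independent, with mean $e^{-2\pi^2/\Delta^2}\le1/4$. By Hoeffding's inequality, the event has probability at most $e^{-d/8}$. Therefore

$$\mathrm{TV}(\pi,\mathcal N(0,I))\le\mathbf E_{\mathcal N(0,I)}|e^{-f}-1|\le e^{-d/16}.\qquad\blacksquare$$

## Appendix B. Proof of Theorem 2

**Lemma 1.** *Let $X_k$ be an adapted real process with $X_0\le\Gamma$, let $\tau$ be a stopping time, and let $\beta\in(0,1]$. Suppose that on $\{k<\tau\}$,*

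$$\mathbf E[e^{X_{k+1}}\mid\mathcal F_k]\le e^{(1-\beta)X_k+\beta\Gamma}.$$

*Then $\mathbf P(\tau\le K,\ X_\tau\ge R)\le(1+\beta K)e^{\Gamma-R}$.*

*Proof.* By convexity, the assumed bound is at most $e^{X_k}+\beta e^\Gamma$. Hence $\mathbf Ee^{X_{\tau\wedge K}}\le(1+\beta K)e^\Gamma$. Apply Markov's inequality. $\square$

Take an even, smooth, compactly supported $W$ on $\mathbb R$ with $W'=-3$ on $[1,5]$. Let $a=d^{-1/2}(1,\dots,1)$. Apply Theorem 1 with $B=a^\top$ and $\ell=c_0\sqrt H$, decreasing $c_0$ if necessary. Then $\theta^*=0$, and at grid points

$$\langle a,\nabla U(z)\rangle=g(\langle a,z\rangle),\qquad|\partial_iU(z)-z_i|\le1,\tag{3}$$

where $g(t)=t+\ell W'(t/\ell)$. The function $g$ is $C$-Lipschitz and equals $t-3\ell$ on $[\ell,5\ell]$.

Write $t_k=\langle a,\theta_k\rangle$. Since $3\ell\le\Delta\sqrt d$, we can choose $\theta_0\in\{0,\Delta\}^d$ with $|t_0-3\ell|\le1$. Note that $|\theta_0|\le\sqrt d$. Let $\tau$ be the first time that $t_k\notin[\ell,5\ell]$. The update gives

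$$t_{k+1}=t_k-\alpha g(t_k+e_k)-\alpha e_k'+\sqrt{2\alpha}\,\langle a,\xi_{k+1}\rangle,$$

where $e_k$ and $e_k'$ are the weight and gradient rounding errors projected on $a$.

By Hoeffding's lemma, each error has conditional moment generating function at most $e^{\lambda^2/8}$. By Jensen's inequality, $\mathbf E[e^{C\alpha|\lambda e_k|}\mid\mathcal F_k]\le(2e^{C^2\lambda^2/8})^\alpha$. Thus, for some $C_1\ge1$, the process $X_k=\lambda(t_k-3\ell)$ satisfies

$$\mathbf E[e^{X_{k+1}}\mid\mathcal F_k]\le\exp\big((1-\alpha)X_k+\alpha C_1(1+\lambda^2)\big)\quad\text{on }\{k<\tau\}.\tag{4}$$

Apply Lemma 1 with $\lambda=\pm\ell/C_1$ and $R=2\ell^2/C_1$. This gives

$$\mathbf P(\tau\le K)\le2(1+\alpha K)e^{C_1-\ell^2/C_1}.$$

For large $H$ and $K\le e^{cH}/\alpha$, the right side is at most $1/8$. So $t_K>0$ with probability at least $7/8$. By symmetry, the chain started at $-\theta_0$ has $t_K<0$ with probability at least $7/8$. The two laws are at total variation distance at least $3/4$. $\blacksquare$

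## Appendix C. Proof of Theorem 3

Write $A=\Delta\sqrt d$. For a random vector $X$, write $\|X\|=(\mathbf E|X|^2)^{1/2}$.

### C.1 The Mean Drift

Let $b(x)=\mathbf E\nabla U(Q_W(x))$ and $b_s(x)=\mathbf E\,b(x+s\xi)$, where $\xi\sim\mathcal N(0,I)$.

**Lemma 2.** *For all $x,y$:*

*(i) $|b(x)-\nabla U(x)|\le MA/2$.*

*(ii) $|b(x)-b(y)|^2\le M^2(|x-y|^2+A|x-y|)$.*

*(iii) If $\Psi<\infty$ and $s\ge\Delta$, then with $\lambda_s=\Psi\Delta s+M\Delta e^{-s^2/\Delta^2}$,*

$$\langle b_s(x)-b_s(y),x-y\rangle\ge m|x-y|^2-2\lambda_s\sqrt d\,|x-y|.$$

*Proof.* Part (i) follows from $\mathbf E|Q_W(x)-x|^2\le A^2/4$.

For (ii), realize $Q_W(x)_i$ as $\Delta\lfloor x_i/\Delta+u_i\rfloor$, using the same uniform $u_i\in[0,1)$ for $x$ and $y$. The difference of the rounded coordinates is a stochastic rounding of $x_i-y_i$, so its variance is at most $\Delta|x_i-y_i|$. Sum over $i$ and use that $\nabla U$ is $M$-Lipschitz.

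For (iii), let $R_x=Q_W(x+s\xi)-x$ and $G_x(z)=\mathbf EU(z+R_x)$. Each $G_x$ is $m$-strongly convex, and $\nabla G_x(x)=b_s(x)$. Adding the strong convexity inequalities for $G_x$ at $x$ and $G_y$ at $y$ gives

$$\langle b_s(x)-b_s(y),x-y\rangle\ge m|x-y|^2-2\sup_z|G_x(z)-G_y(z)|.$$

The coordinates of $R_x$ are independent, so we can replace them by those of $R_y$ one at a time. It then suffices to prove a scalar statement: if $|f''|\le M$ and $f''$ is $\Psi$-Lipschitz, then $x\mapsto\mathbf Ef(R_x)$ is $\lambda_s$-Lipschitz.

Condition on $v=s\xi$, and let $w=(x+v)\bmod\Delta$. The conditional expectation is

$$(1-w/\Delta)f(v-w)+(w/\Delta)f(v-w+\Delta).$$

This is continuous in $x$. For $0<w<\Delta$, its derivative is

$$\int_0^\Delta\Big(1-\frac{u+w}\Delta\Big)f''(v-w+u)\,du.$$

The kernel has integral $\Delta/2-w$ and absolute integral at most $\Delta/2$. So the derivative differs from $f''(0)(\Delta/2-w)$ by at most $\Psi\Delta(|v|+\Delta)/2$. This error has mean at most $\Psi\Delta s$. Finally, the Fourier series of the sawtooth function gives

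$$|\mathbf E(\Delta/2-w)|\le\sum_{j\ge1}\frac{\Delta}{\pi j}e^{-2\pi^2j^2s^2/\Delta^2}\le\Delta e^{-s^2/\Delta^2}.\qquad\square$$

### C.2 Reduction to a Relative Entropy Bound

The chain can be written as

$$x_{k+1}=x_k-\alpha(b(x_k)+\zeta_k)+\sqrt{2\alpha}\,\xi_{k+1}.$$

Here $\zeta_k$ is conditionally centered, with conditional second moment at most $\bar\sigma^2=\sigma^2+(1+M^2)d/4$. The stepsize assumption ensures that

$$\alpha\le1/(4Md),\qquad\alpha\bar\sigma^2\le\min(1/d,\sqrt\alpha).$$

The map $x\mapsto x-\alpha\nabla U(x)$ is $(1-\alpha m)$-Lipschitz, and convexity of the square gives

$$\big((1-\alpha m)r+\alpha MA\big)^2\le(1-\alpha m)r^2+\alpha M^2A^2/m.\tag{5}$$

With Lemma 2(i), these facts give, for some $C_0\ge1$,

$$\|x_k-\theta^*\|^2\le e^{-\alpha mk}|x_0-\theta^*|^2+C_0d.\tag{6}$$

Put $V(x,y)=(|x-\theta^*|^2+|y-\theta^*|^2)/(2C_0d)$. In C.3 and C.4 we find $N$ with $1/m\le\alpha N\le C\log(2d)$ such that

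$$\mathrm{KL}\big(P^N(x,\cdot)\,\|\,P^N(y,\cdot)\big)\le\mathcal K\quad\text{whenever }V(x,y)\le4.\tag{7}$$

One can always take $\mathcal K=C(1+A^2)$. If $\Psi<\infty$, one can take $\mathcal K=C(1+\Delta^4d\log^2(e/\Delta))$.

To see that (7) suffices, couple the $N$-step transitions maximally, and call the result $(X,Y)$. By (6), $\mathbf EV(X,Y)\le V(x,y)/2+1$. If $V(x,y)\le4$, the Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ shows that $X=Y$ with probability at least $\eta=\frac12e^{-\mathcal K}$. Hence

$$\mathbf E\Big[\mathbf 1_{X\ne Y}\big(1+\tfrac\eta2V(X,Y)\big)\Big]\le\begin{cases}1-\frac\eta2+\frac\eta4V(x,y),&V(x,y)\le4,\\ 1+\frac{3\eta}8V(x,y),&V(x,y)>4.\end{cases}$$

Both expressions are at most $(1-\frac\eta4)(1+\frac\eta2V(x,y))$. Starting points within $\sqrt d$ of $\theta^*$ have $V\le1$. After $jN$ steps their total variation distance is therefore at most $2(1-\eta/4)^j$. This gives $t_{\rm mix}\le N\lceil6/\eta\rceil$, which is the theorem.

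### C.3 A Controlled Coupling

Fix $x,y$ with $V(x,y)\le4$. Run $x_k$ from $x$, and run

$$y_{k+1}=y_k-\alpha(b(y_k)+\zeta_k')+\alpha u_k+\sqrt{2\alpha}\,\xi_{k+1}$$

from $y$. The two processes share their Gaussian noise and use independent minibatches and rounding. The control $u_k$ is chosen before $\xi_{k+1}$ is drawn. With $\delta_k=x_k-y_k$ and $D_k=b(x_k)-b(y_k)$,

$$\delta_{k+1}=\delta_k-\alpha(D_k+u_k)-\alpha(\zeta_k-\zeta_k').$$

The control amounts to shifting $\xi_{k+1}$ by $\sqrt{\alpha/2}\,u_k$. If $\delta_N=0$ almost surely, the chain rule and data processing give

$$\mathrm{KL}\big(P^N(x,\cdot)\,\|\,P^N(y,\cdot)\big)\le\frac\alpha4\sum_{k<N}\|u_k\|^2.$$

We call the right side the *cost*.

**Initial phase.** While $u_k=0$, Lemma 2(i) and (5) give $\|\delta_k\|^2\le e^{-\alpha mk}|x-y|^2+C(1+A^2)$. So, for some $C_1\ge1$,

$$\|\delta_k\|\le C_1(1+A)\qquad\text{for }k\ge k_0:=\lceil C\log(2d)/\alpha\rceil.\tag{8}$$

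We take $C$ large enough that $\alpha k_0\ge1/m$.

**Final phase.** Suppose $\|\delta_{N-n}\|\le r$ and $h=n\alpha\le2$. During the last $n$ steps use

$$u_k=-D_k+\frac{\delta_k}{\alpha(N-k)}.$$

At the last step also subtract $\zeta_k-\zeta_k'$, so that $\delta_N=0$.

For $k<N$, the sequence $\delta_k/(N-k)$ is a martingale with increments $-\alpha(\zeta_k-\zeta'_k)/(N-k-1)$. Therefore

$$\Big\|\frac{\delta_k}{N-k}\Big\|^2\le\frac{r^2}{n^2}+\frac{4\alpha^2\bar\sigma^2}{N-k}.$$

In particular, $\|D_k\|\le M\|\delta_k\|+MA\le C(r+1+A)$. Since $\alpha\bar\sigma^2(1+\log n)\le C$, this phase costs at most

$$C(r^2/h+hA^2+1).\tag{9}$$

Combining (8) and (9) with $n=\lceil1/\alpha\rceil$ proves (7) with $\mathcal K=C(1+A^2)$.

### C.4 The Improvement for a Lipschitz Hessian

Let $\Psi<\infty$. We may assume that $A$ exceeds a large constant and that $\Delta$ is below a small one. Otherwise $A^2\le C(1+\Delta^4d)$, and C.3 suffices.

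Put $L=\log(e/\Delta)$, $n=\lceil\Delta^2L/\alpha\rceil$ and $h=n\alpha$. Then

$$\Delta^2L\le h\le2\Delta^2L\le1,\qquad\alpha\le h/4,\qquad\alpha\bar\sigma^2\le h,\qquad1\le A\le\sqrt{hd}.$$

Let $\rho=2C_3(1+h\sqrt d)$, where $C_3\ge1$ is fixed below. Since $h\sqrt d\le2\Delta LA$, we may also assume $\rho\le A$. The estimates that determine $C_3$ use only $1\le\rho\le A$, so this choice is not circular.

We insert a middle phase that reduces $\|\delta_k\|$ to $h\rho$. Set $r_k=2C_1A$ for $k_0\le k\le k_0+n$, and use no control before time $k_0+n$. From then on, as long as $r_k\ge h\rho$, set

$$u_k=\frac{\rho\,\delta_k}{r_k}\mathbf 1\{mr_k<\rho\},\qquad r_{k+1}=r_k-\frac\alpha4\max(mr_k,\rho).$$

We prove by induction that $\|\delta_k\|\le r_k$. For $k_0\le k\le k_0+n$, this follows from (8). Assume it holds up to a time $k$ in the middle phase, and write $r=r_k$ and $j=k-n$.

**Estimates on the window $[j,k]$.** We have $r_j-r\le\frac h4\max(mr_j,\rho)\le r_j/4$, so $r_j\le2r$. For $j\le i\le k$, it follows that

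$$\|\delta_i\|\le2r,\qquad\|u_i\|\le\rho,\qquad\|D_i\|\le C\sqrt{Ar}.$$

The last bound uses Lemma 2(ii) and $r\le CA$. Any sum $\alpha\sum\zeta_i$ within the window has norm at most $\sqrt{h\alpha}\,\bar\sigma\le h$, and the same holds for $\zeta_i'$. Consequently

$$\|\delta_k-\delta_j\|\le Ch(\sqrt{Ar}+\rho)\le ChA.\tag{10}$$

By (6), $\|b(x_i)\|\le C\sqrt d$, so $\|x_i-x_j\|\le C\sqrt{hd}$. Lemma 2(i) then gives $\|b(x_i)-b(x_j)\|\le C\sqrt{hd}$.

Now freeze the drift at time $j$ by defining

$$\hat x=x_j-hb(x_j)+\sqrt{2\alpha}\sum_{i=j+1}^k\xi_i,\qquad\hat y=\hat x-\delta_j.$$

The preceding bounds show that $\|x_k-\hat x\|$ and $\|y_k-\hat y\|$ are at most $Ch^{3/2}\sqrt d$. By Lemma 2(ii) and $A\le\sqrt{hd}$, the vector $\hat D=b(\hat x)-b(\hat y)$ satisfies

$$\|D_k-\hat D\|\le Ch\sqrt d.\tag{11}$$

**Approximate monotonicity.** Given the past at time $j$, the vector $\hat x$ is Gaussian with covariance $2hI$, and $\delta_j$ is fixed. Apply Lemma 2(iii) with $s^2=2h$, for which $\lambda_s\le Ch$. This gives

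$$\mathbf E\langle\hat D,\delta_j\rangle\ge m\|\delta_j\|^2-Ch\sqrt d\,r.$$

We make three replacements in this inequality, each with error at most $Ch\sqrt d\,r$.

1. Replace $\hat D$ by $D_k$, using (11).
2. Replace $\|\delta_j\|^2$ by $\|\delta_k\|^2$, using (10) and $A\le\sqrt d$.
3. Replace $\delta_j$ by $\delta_k$ in the inner product. By (10), the error is at most $C(hAr+h\rho\sqrt{Ar})$. Since $h\rho\le r$ and $h\rho\le hA$, we have $h\rho\sqrt{Ar}\le rA\sqrt h\le rh\sqrt d$.

We obtain

$$\mathbf E\langle D_k,\delta_k\rangle\ge m\|\delta_k\|^2-C_2h\sqrt d\,r.\tag{12}$$

**The induction step.** Write $\alpha u_k=\beta\delta_k$, where $0\le\beta\le\alpha/h\le1/4$. Expanding the square and using (12),

$$\begin{aligned}
\|\delta_{k+1}\|^2&\le(1-\beta)(1-\beta-2\alpha m)\|\delta_k\|^2+2\alpha C_2h\sqrt d\,r+C\alpha^2Ar+2\alpha^2\bar\sigma^2\\
&\le(1-\beta-2\alpha m)r^2+\alpha C_3(1+h\sqrt d)r.
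\end{aligned}$$

The second line uses $\alpha A\le1$ and $\alpha\bar\sigma^2\le h\le r$, and it fixes $C_3$. Its last term equals $\alpha\rho r/2$. Since $\beta r+2\alpha mr\ge\alpha\max(mr,\rho)$,

$$\|\delta_{k+1}\|^2\le r^2-\tfrac\alpha2\,r\max(mr,\rho)\le r_{k+1}^2.$$

This completes the induction.

The middle phase has a deterministic length of at most $C\log(2d)/\alpha$ steps. The control is active for at most $4/(\alpha m)+1$ of them, so the phase costs at most $C\rho^2$. We finish with the final phase, taking $r=h\rho$ in (9). The total cost is at most

$$C(\rho^2+hA^2+1)\le C(1+h^2d)\le C(1+\Delta^4dL^2).$$

This proves (7) and the theorem. $\blacksquare$

## Appendix D. Proof of Theorem 4

Use $U,a,\ell,\theta_0$ from Appendix B. Given the current grid point $\theta$, either chain has the form

$$\theta_i'=\theta_i-\alpha\,\partial_iU(\theta)+\nu_i,$$

with independent $\nu_i$. Each $\nu_i$ is the sum of three terms: $-\alpha$ times a gradient rounding error, a Gaussian of variance at most $2\alpha$, and a final error $e_i$.

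Conditionally on the first two terms, $e_i$ is centered and $|e_i|\le2$. Its conditional variance is bounded as follows.

- For SGLDLP-L, and for the first branch of $Q^{vc}$, it is at most $\Delta^2/4\le2\alpha$.
- For the second branch, it is $\max(2\alpha,v_s)$. Since $\theta_i$ is on the grid, (3) gives $v_s\le\Delta\alpha|Q_G(\nabla U(\theta))_i|\le\alpha(|\theta_i|+2)$.

Using $e^u\le1+u+2u^2$ for $|u|\le2$, we obtain, for some $C_2\ge1$,

$$\log\mathbf Ee^{\lambda\nu_i}\le C_2\alpha\lambda^2(1+|\theta_i|)\qquad(|\lambda|\le1).\tag{13}$$

We next control $\sum_i|\theta_i|$. Let $\psi=\log\cosh$, $\lambda_0=1/(2C_2)$ and $Z_k=\sum_i\psi(\lambda_0\theta_{k,i})$. The function $\psi$ is convex and $1$-Lipschitz, with $\psi(0)=0$ and $|u|\le\psi(u)+1$. So (3) and (13) give

$$\log\mathbf E\cosh(\lambda_0\theta_i')\le(1-\alpha)\psi(\lambda_0\theta_i)+\alpha+\tfrac\alpha2\big(\psi(\lambda_0\theta_i)+2\big).$$

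By independence of the coordinates, $Z_k$ satisfies the hypothesis of Lemma 1 with $\beta=\alpha/2$ and $\Gamma=4d$.

Let $\tau$ be the first time that $t_k\notin[\ell,5\ell]$ or $Z_k>5d$. Before $\tau$, we have $\sum_i|\theta_{k,i}|\le6d/\lambda_0$. Summing (13) with parameter $\lambda/\sqrt d$ therefore gives (4) for $|\lambda|\le\sqrt d$, with a new constant $C_1$. This range contains $\pm\ell/C_1$. Three applications of Lemma 1 yield

$$\mathbf P(\tau\le K)\le(1+\alpha K)\big(2e^{C_1-\ell^2/C_1}+e^{-d}\big).$$

Since $H\le d$, the proof ends as in Appendix B. $\blacksquare$

## Appendix E. Proof of Theorem 5

**The hard family.** Take a smooth $W$ supported in $[1,5]$ with $W=-13$ on $[2,4]$. Let $\ell=c_0\sqrt H$, with $c_0$ small and $H$ large. For $a\in\{\pm d^{-1/2}\}^d$, construct $f$ as in Appendix A with $B=a^\top$, and set

$$f_a=f\cdot\chi(Y_4),\qquad Y_4=|x|^2/(16d),\qquad U_a=\tfrac12|x|^2+f_a.$$

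On $\{Y_4\le1\}$ we have $\|DY_4\|\le d^{-1/2}\le\varepsilon/\ell$, $\|D^2Y_4\|\le1/d\le\varepsilon/\ell^2$ and $D^3Y_4=0$. So (1) and (2) also hold for this extra coordinate, and the same argument gives $U_a\in\mathcal U$.

The function $f_a$ vanishes outside the closed set

$$E_a=\{x:\langle a,S(x)\rangle\ge\ell,\ |x|\le4\sqrt d\}.$$

In particular, every $U_a$ has mode $0$.

**The grid posterior concentrates on $E_a$.** Let $\gamma\propto e^{-|z|^2/2}$ on the grid, and let $\Lambda$ be the log moment generating function of one coordinate. By Poisson summation,

$$\Lambda(u)=\frac{u^2}2+\log\Big(1+2\sum_{j\ge1}e^{-2\pi^2j^2/\Delta^2}\cos\frac{2\pi ju}\Delta\Big)+\text{const}.$$

For $\Delta\le1$ this gives $|\Lambda''-1|\le0.01$. Also $\Lambda(0)=\Lambda'(0)=0$, so $\Lambda\ge0$.

Tilt $\gamma$ by $e^{3\ell\langle a,z\rangle}$. Under the tilted law, $\langle a,z\rangle$ has mean in $[2.97\ell,3.03\ell]$ and variance at most $1.01$. Moreover, $\mathbf E|z|^2\le1.01d+10\ell^2\le2d$. By Chebyshev's and Markov's inequalities, the event

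$$G=\{2\ell\le\langle a,z\rangle\le4\ell,\ |z|^2\le8d\}$$

has tilted probability at least $1/2$. Undoing the tilt gives $\gamma(G)\ge\frac12e^{-12\ell^2}$.

On $G$ we have $f_a=-13\ell^2$, so $\mathbf E_\gamma e^{-f_a}\ge\frac12e^{\ell^2}$. Since $f_a=0$ outside $E_a$, it follows that $\pi_\Delta(E_a^c)\le2e^{-\ell^2}\le1/4$.

**The lower bound.** A correct algorithm must, on each $U_a$, output a point of $E_a$ with probability at least $1/2$. Suppose it makes at most $T$ queries. Choose $a$ uniformly, and run the algorithm with the same random seed on $U_a$ and on $\frac12|x|^2$.

The two runs agree until a query falls in $E_a$. So, with probability at least $1/2$, one of the queries or the output of the second run lies in $E_a$. These points are independent of $a$. For $|x|\le4\sqrt d$ we have $|S(x)|\le5\sqrt d$, and Hoeffding's inequality gives $\mathbf P_a(x\in E_a)\le e^{-\ell^2/50}$. Hence $T+1\ge\frac12e^{\ell^2/50}$, which proves the lower bound.

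**The upper bound.** Draw $x\sim\pi$, let $z$ be the nearest grid point, and put $u=x-z$. Let $Z(z)$ be the mean of $e^{-\langle\nabla U(z),v\rangle}$ over $v\in[-\Delta/2,\Delta/2]^d$. It is an explicit product, and $1\le Z(z)\le e^{\Delta^2|\nabla U(z)|^2/24}$. Accept $z$ with probability

$$\frac1{Z(z)}\exp\Big(U(x)-U(z)-\langle\nabla U(z),u\rangle-\frac{M\Delta^2d}8\Big).$$

This is at most one by smoothness. Integrating over the cell of $z$ shows that an accepted point has law exactly $\pi_\Delta$.

Integration by parts gives $\mathbf E_\pi|\nabla U|^2\le Md$, so $\mathbf E|\nabla U(z)|^2\le Cd$. By convexity of $U$ and Jensen's inequality, the acceptance probability is at least $e^{-C\Delta^2d}$. Thus $n=\lceil3e^{C\Delta^2d}\rceil$ independent trials all fail with probability at most $e^{-3}$.

Finally, replace each exact draw from $\pi$ by one with total variation error $1/(8n)$. For fixed $m,M$, the Metropolis-adjusted Langevin algorithm started from $\mathcal N(\theta^*,I/M)$ reaches error $\epsilon$ with $\mathrm{poly}(d,\log(1/\epsilon))$ value and gradient queries (Dwivedi et al., 2019). Here $\log(8n)\le Cd$, so each trial takes at most $Cd^C$ queries. The total error is at most $e^{-3}+1/8<1/4$. $\blacksquare$
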